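# A Cube-Root Barrier to Traversing the Distortion-Perception Tradeoff with Stable DPS Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-scaled reverse diffusion traces the optimal conditional distortion-perception (DP) curve of a Gaussian posterior when it is given the exact conditional score. With a single pre-trained model, that score is replaced by diffusion posterior sampling (DPS) guidance, whose weights are then tuned. We determine how much this tuning can achieve for Gaussian priors and linear measurements, with an exact prior score and a peak signal-to-noise ratio of at most $\kappa$. For all large $\kappa$, we construct one inpainting problem on which both the MSE and the squared conditional Wasserstein-2 distance are $\Omega(\kappa^{1/3}/\log\kappa)$ times the minimum MSE. This holds for any number of steps, any variance scale in $[0,1]$, and any scalar weights, even adaptive ones, provided that each guidance step is non-expansive on the measurement residual. The exponent is sharp. On a fine enough grid, switching on the Bayes-rule weight only below the noise level $\kappa^{-1/3}$ loses a factor $O(\kappa^{1/3})$ on every such Gaussian problem, in every direction. Using the same weight throughout loses $\Theta(\kappa^{1/2})$ in the worst case.

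## I. Introduction

A restoration algorithm is judged both by how close its output is to the original signal and by how close the output distribution is to the true one. These goals conflict [1], and for the MSE and the Wasserstein-2 distance the resulting distortion-perception (DP) curve is known in closed form [2]. Since different applications prefer different points on the curve, one would like to reach all of them with one model.

Wang, Bi, Zhang and Yuan [3] proposed to do so by scaling the noise of a reverse diffusion with a factor $\lambda\in[0,1]$. For a Gaussian posterior with total variance $V$, they proved that the limiting process attains the optimal conditional tradeoff
$$D(P)=V+\big(\sqrt V-P\big)^2,\qquad 0\le P\le\sqrt V. \tag{1}$$
Their theorem uses the exact conditional score. Their algorithm has only the prior score and adds DPS guidance [4], with a weight tuned for each task and each $\lambda$. This leaves open whether some choice of weights carries (1) over to the algorithm, at least approximately and for Gaussian data.

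The bias of DPS has been studied from several directions. Pierret and Galerne [5] compute its exact Wasserstein error for given Gaussian models. Benita, Elad and Keshet [6] optimize the weights numerically when a Gaussian prior and the measurement operator are both diagonal in the Fourier basis. Porteous *et al.* [7] give a Feynman–Kac formula for the bias under general priors. Rissanen *et al.* [8] observe that correlated pixels can make the guidance far too large, and Patel *et al.* [9] find numerically that no single weight meets all their criteria in a Gaussian example. Other recent methods calibrate whole schedules [10], [11].

To our knowledge, none of these works bounds from below the error that survives every schedule. The cryptographic hardness of posterior sampling [12] does not settle the question either, since Gaussian posteriors are easy to sample.

We answer it for Gaussian priors and linear measurements with peak signal-to-noise ratio (SNR) at most $\kappa$. The contributions are as follows.

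- First, for large $\kappa$ we construct an inpainting problem on which every stable run of the algorithm has $D\ge P^2\ge c\,\kappa^{1/3}V/\ln\kappa$. The weights may depend on the problem, the observation and the trajectory. By comparison, the curve (1) has $D\le2V$ and $P^2\le V$.
- Next, we show that the exponent $1/3$ is attained. One delayed schedule on a fine grid, depending only on $\kappa$, gives $P^2\le D\le36\kappa^{1/3}V$ for every problem in the class and every $\lambda\in[0,1]$.
- Finally, we treat stable schedules fixed in advance. For the error in the worst direction, the order $\kappa^{1/3}$ is exact, with no logarithm. Any such schedule that spends a constant fraction of its guidance at high noise loses order $\kappa^{1/2}$ in MSE on some problem.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. $W_2$ is the Wasserstein-2 distance. The symbols $c$ and $\kappa_0$ denote positive absolute constants.

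## II. Backgrounds

### A. Conditional DP tradeoff for linear Gaussian problems

For $\kappa\ge1$, let $\mathcal G(\kappa)$ be the class of problems
$$X\sim\mathcal N(0,\Sigma),\quad Y=AX+N,\quad N\sim\mathcal N(0,\kappa^{-1}I),\quad \|\Sigma\|\le1,\quad\|A\|\le1,$$
in any dimensions, with $N$ independent of $X$. The matrix $\Sigma$ may be singular. We speak of *inpainting* when $A$ selects a subset of the coordinates.

The posterior is $\mathcal N(\mu_Y,K)$, where $K$ does not depend on $Y$. The minimum MSE (MMSE) is $V=\operatorname{Tr}K$. For a reconstruction with Markov chain $X-Y-\hat X$, put
$$D=\mathbb E\|X-\hat X\|^2,\qquad P^2=\mathbb E\,W_2^2(p_{X|Y},p_{\hat X|Y}).$$
Then
$$D=V+\mathbb E\|\hat X-\mu_Y\|^2,\qquad \sqrt{D-V}-\sqrt V\le P\le\sqrt D. \tag{2}$$
The identity follows from conditional independence. The lower bound on $P$ is the triangle inequality through the point mass at $\mu_Y$. The upper bound uses $(X,\hat X)$ as a coupling.

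### B. Variance-scaled sampling with DPS guidance

Fix a variance-preserving grid [13] with $\beta_k\in(0,1)$, $\alpha_k=1-\beta_k$, $\bar\alpha_k=\alpha_1\cdots\alpha_k$ and $\bar\alpha_0=1$. Let $s_k$ be the exact score of the noised prior, and let
$$\hat x_0(x_k)=\big(x_k+(1-\bar\alpha_k)s_k(x_k)\big)/\sqrt{\bar\alpha_k}.$$
The sampler of [3, Algorithm 1] starts from $x_T\sim\mathcal N(0,I)$ and iterates
$$x_{k-1}=\frac{x_k+\beta_ks_k(x_k)}{\sqrt{\alpha_k}}-\zeta_k\nabla_{x_k}\|Y-A\hat x_0(x_k)\|^2+\rho_k\xi_k \tag{3}$$
for $k=T,\dots,1$, with fresh $\xi_k\sim\mathcal N(0,I)$. It returns $\hat X=x_0$.

Variance scaling takes $\rho_k^2=\lambda\beta_k$ or $\rho_k^2=\lambda\tilde\beta_k$, where $\tilde\beta_k=\beta_k(1-\bar\alpha_{k-1})/(1-\bar\alpha_k)$. We allow any $\rho_k^2\le\beta_k$. Bayes' rule suggests the guidance weight
$$\zeta_k^{\rm B}=\frac{\kappa\beta_k}{2\sqrt{\alpha_k}},$$
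which we call the *Bayes weight*.

### C. Recursion for the denoised estimate

Let $t_k=(1-\bar\alpha_k)/\bar\alpha_k$ and $\Delta_k=t_k-t_{k-1}=\beta_k/\bar\alpha_k$. Put $H_0=I$, and for $k\ge1$ define
$$H_k=\Sigma(\Sigma+t_kI)^{-1},\qquad G_k=H_{k-1}H_k,\qquad z_k=\frac{2\zeta_k}{\sqrt{\bar\alpha_{k-1}\bar\alpha_k}}.$$
The Bayes weight corresponds to $z_k=\kappa\Delta_k$.

Set $U_k=H_kx_k/\sqrt{\bar\alpha_k}$. Since $s_k(x)=-(\Sigma+t_kI)^{-1}x/\bar\alpha_k$, we have $U_k=\hat x_0(x_k)$ for $k\ge1$, and $U_0=\hat X$. The first term of (3) equals $(\Sigma+t_{k-1}I)(\Sigma+t_kI)^{-1}x_k/\sqrt{\alpha_k}$. Multiplying (3) by $H_{k-1}/\sqrt{\bar\alpha_{k-1}}$ therefore gives the exact recursion
$$U_{k-1}=U_k+z_kG_kA^\top(Y-AU_k)+E_k,\qquad U_T=E_{T+1}, \tag{4}$$
where $E_k=\rho_kH_{k-1}\xi_k/\sqrt{\bar\alpha_{k-1}}$ and $E_{T+1}=H_Tx_T/\sqrt{\bar\alpha_T}$.

On an eigenvector of $\Sigma$ with eigenvalue $v>0$, the matrix $G_k$ acts as
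$$g_k(v)=\frac{v^2}{(v+t_{k-1})(v+t_k)}.$$
This increases with $v$, and $g_k(1)=\bar\alpha_{k-1}\bar\alpha_k$. We call $\omega_k=z_kg_k(1)$ the *mass* of step $k$, and $m=\sum_k\omega_k$ the total mass.

Step $k$ multiplies the residual $Y-AU_k$ by $I-z_kAG_kA^\top$. A run is **stable** if
$$z_k\ge0\quad\text{and}\quad z_k\|AG_kA^\top\|\le2\qquad\text{for all }k,$$
so that these matrices are non-expansive. The condition $0\le\omega_k\le2$ is equivalent to stability on all of $\mathcal G(\kappa)$. It holds whenever $0\le\zeta_k\le1$.

## III. Limits of Traversing DP Tradeoff with DPS Guidance

In this section, we first give a problem that defeats every stable tuning. We then give a schedule with the matching exponent, and finally consider schedules fixed in advance.

### A. Lower bound for tuned and adaptive weights

**Theorem 1.** *For every $\kappa\ge\kappa_0$ there is an inpainting problem in $\mathcal G(\kappa)$, of dimension $O(\kappa\ln^2\kappa)$, with the following property. Take any $T$ and any grid. Let $\zeta_k$ and $\rho_k$ depend on the problem, on $Y$, on $x_T,\dots,x_k$ and on independent auxiliary randomness. If $\rho_k^2\le\beta_k$ and the run is almost surely stable, then*
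$$D\ \ge\ P^2\ \ge\ c\,\frac{\kappa^{1/3}}{\ln\kappa}\,V.$$

*Proof:* See Appendix A.

Thus no stable tuning brings either coordinate within a constant factor of the range of (1), although the posterior is Gaussian and the prior score is exact.

*Remark 1.* Bounded nonnegative weights are covered without a separate stability assumption. Suppose $0\le\zeta_k\le B$, with $B\ge1$ and $\kappa/B\ge\kappa_0$. Take the problem of Theorem 1 for $\kappa/B$ and divide $Y$ by $\sqrt B$. The new problem lies in $\mathcal G(\kappa)$, and the weights act as $\zeta_k/B\le1$ on the old one. The loss is therefore at least $c(\kappa/B)^{1/3}/\ln\kappa$.

*Remark 2.* For inpainting, $AA^\top=I$. Pseudoinverse guidance [14] is then a scalar multiple of DPS guidance, so Theorem 1 also covers its stable use within (3).

### B. Delayed guidance attains the exponent

**Theorem 2.** *Let $\bar\alpha_T\le1/2$, let $1\le\ell\le T$, and put $u=1-\bar\alpha_\ell$. Suppose $\beta_k\le1/(2\kappa)$ for $k\le\ell$. Use $\zeta_k=\zeta_k^{\rm B}$ for $k\le\ell$, $\zeta_k=0$ for $k>\ell$, and any deterministic $\rho_k^2\le\tilde\beta_k$. Then the run is stable, and for every problem in $\mathcal G(\kappa)$,*
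$$\mathbb E\,(\hat X-X)(\hat X-X)^\top\preceq\Big(12+\frac{12}{u}+18\sqrt{\kappa u}\Big)K. \tag{5}$$
*If $\ell=T$ and $\Sigma$ commutes with $A^\top A$, the factor can be replaced by $9$.*

*Proof:* See Appendix B.

For $\kappa\ge8$, the choice $u=\kappa^{-1/3}$ gives
$$P^2\le D\le36\,\kappa^{1/3}V.$$
A suitable grid is $\bar\alpha_k=1-ku/\ell$ for $k\le\ell=\lceil4\kappa^{2/3}\rceil$, together with one unguided step from $\bar\alpha_T=1/4$. Guiding at every step ($\ell=T$) gives the factor $54\sqrt\kappa$.

The last statement shows that a growing loss is unavoidable only when $\Sigma$ and $A^\top A$ do not commute. Limiting guidance to an interval of noise levels is known to help classifier-free guidance empirically [15]. Here a particular interval attains the optimal exponent.

### C. Schedules fixed in advance

A *fixed schedule* consists of a grid and deterministic numbers $\zeta_k,\rho_k$ that may depend on $\kappa$ but not on the problem.

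**Theorem 3.** *Let $\kappa\ge\kappa_0$, and consider a fixed schedule with $0\le\omega_k\le2$.*

1. *There are a problem in $\mathcal G(\kappa)$ of dimension at most two and a unit vector $\theta$ such that*
$$\mathbb E\big(\theta^\top(\hat X-X)\big)^2\ge c\,\kappa^{1/3}\,\theta^\top K\theta>0.$$
2. *If the steps with $\bar\alpha_{k-1}\le1/2$ carry mass at least $\varphi m$, where $0<\varphi\le1$, then some problem in $\mathcal G(\kappa)$ of dimension at most two has $D\ge\varphi^2\sqrt\kappa\,V/1200$.*

*Proof:* See Appendix C.

By part 1, the best factor in a bound of the form (5), over stable fixed schedules, is $\Theta(\kappa^{1/3})$.

The Bayes weight has $\omega_k=\kappa(\bar\alpha_{k-1}-\bar\alpha_k)$. If it is used at every step, with all $\beta_k\le1/(2\kappa)$ and $\bar\alpha_T\le1/8$, then part 2 applies with $\varphi=1/4$. Its worst-case ratio $D/V$ is therefore $\Theta(\sqrt\kappa)$.

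Stable weights that are constant in $k$, the form used in [3], also lose $\Omega(\sqrt\kappa)$ on fine grids $\bar\alpha_k=\bar\alpha(k/T)$. Here $\bar\alpha$ is any fixed continuous decreasing function with $\bar\alpha(1)<1/2$. Indeed, $\omega_k$ is then proportional to $\sqrt{\bar\alpha_{k-1}\bar\alpha_k}$, so the fraction in part 2 has a positive limit.

### D. An illustrative example

The following calculation gives the intuition behind the proofs. Let $\gamma$ be small, and consider
$$\Sigma=\operatorname{diag}(v,\gamma v),\qquad Y=\gamma X_1+\tfrac12X_2+N.$$
The posterior mean divides $Y$ between the coordinates according to their contributions $\gamma^2v$ and $\gamma v/4$ to its variance. It attributes a fraction of at most $4\gamma$ to $X_1$.

At noise levels $t\ge v$, however, $G_k$ is roughly proportional to $\Sigma^2$. DPS then divides the residual according to $\gamma^2v^2$ and $\gamma^2v^2/4$, so $X_1$ receives a constant share. A guidance mass of $\gamma^{-2}$ near $t=v$ completes this wrong attribution and costs about $1/\gamma$ times the MMSE. Later guidance does not undo it, because the residual is already gone.

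Thus mass $m$ at one scale costs a factor of about $\sqrt m$. On the other hand, total mass $m$ leaves a unit-variance coordinate with gain about $m^{-1/2}$ unfitted, which costs about $\kappa/m$. The two costs meet at $m=\kappa^{2/3}$.

## IV. Conclusions

For linear Gaussian problems, replacing the exact conditional score by stable scalar DPS guidance costs a worst-case factor $\kappa^{1/3+o(1)}$ in both distortion and squared conditional perception error, even after optimal tuning. Delaying the Bayes weight attains this exponent.

For the total MSE, a factor $\ln\kappa$ remains between our bounds. The constants are not optimized, and we make no claim about the size of the effect on image datasets. The lower bounds do not cover unrestricted unstable steps, a rescaled prior score, or general matrix-valued weights. Weights built from the denoiser covariance recover the exact conditional score for Gaussian priors [5], [16], so they avoid the barrier.

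## Appendix A: Proof of Theorem 1

We begin with a deterministic lemma about a block with one measurement. Scalar blocks are included by taking $a_2=0$.

**Lemma 4.** *Let $\Sigma=\operatorname{diag}(v,v')$ with $v\ge v'>0$, and let $a=(a_1,a_2)^\top$ with $a_1>0$ and $\|a\|\le1$. Suppose $q_k:=z_ka^\top G_ka\in[0,1]$ and*
$$Z_T=\eta_{T+1},\qquad Z_{k-1}=Z_k+z_kG_ka\,(1-a^\top Z_k)+\eta_k, \tag{6}$$
*where $M_k:=\sum_{l>k}\eta_l$ satisfies $\|M_k\|\le1/20$ for $0\le k\le T$. Put $f=a_1(Z_0)_1$ and $\pi_k=a_1^2g_k(v)/(a^\top G_ka)$.*

*(a) If $\sum_kq_k\le1/8$, then $f\le1/4$.*

*(b) If $\pi_\ell\ge1/2$ and $\sum_{k\ge\ell}q_k\ge1$ for some $\ell$, then $f\ge1/4$.*

*Proof:* Let $h_k=a^\top(Z_k-M_k)$. Then $h_T=0$ and
$$h_{k-1}=(1-q_k)h_k+q_k(1-a^\top M_k).$$
By induction,
$$0.95\,\chi_k\le h_k\le1.05\,\chi_k,\qquad \chi_k:=1-\prod_{l>k}(1-q_l).$$
The increment of $Z-M$ at step $k$ is parallel to $G_ka$. Setting $\pi_0=0$ and summing by parts, we get
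$$f-a_1(M_0)_1=\sum_{k=1}^T\pi_k(h_{k-1}-h_k)=\sum_{k=1}^T(\pi_k-\pi_{k-1})h_{k-1}.$$
Since $(v+t)/(v'+t)$ is nonincreasing in $t$, the ratio $g_k(v')/g_k(v)$ is nonincreasing in $k$. Hence $\pi_k$ is nondecreasing, and every term of the last sum is nonnegative.

In case (a), all $\chi_k\le1/8$, so $f\le1.05/8+0.05<1/4$.

In case (b), $\chi_{k-1}\ge1-e^{-1}$ for $k\le\ell$. Keeping only those terms gives $f\ge0.95(1-e^{-1})/2-0.05>1/4$. ∎

**Construction.** Put
$$\gamma=\kappa^{-1/3},\qquad J=\lceil2\log_2(1/\gamma)\rceil,\qquad v_j=2^{-j},\qquad n_0=\lceil10^7J^2/\gamma\rceil.$$
The measurement noise has variance $\gamma^3$, and $v_J\le\gamma^2$. Take $\kappa_0$ large enough that $J\ge7$ and $96J\gamma\le1$.

The problem is a direct sum of independent blocks, each with one measurement $a^\top X+N$:

| Type | Covariance | $a^\top$ | Copies $n$ |
|---|---|---|---|
| $O_j$, $0\le j\le J$ | $\operatorname{diag}(v_j,\gamma v_j)$ | $(\gamma,1/2)$ | $n_02^j$ |
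| $O_*$ | $v_J$ | $\gamma$ | $n_02^J$ |
| weak | $1$ | $\gamma/\sqrt{96J}$ | $\lceil n_0/\gamma\rceil$ |
| strong | $1$ | $1$ | $1$ |

It belongs to $\mathcal G(\kappa)$ and has dimension $O(n_02^J)=O(\kappa\ln^2\kappa)$. We convert it to inpainting at the end.

A weak block has MMSE at most $\gamma^3/a^2=96J\gamma$. Bounding the other blocks by their prior variances gives
$$V\le2n_0(J+1)+n_0+96J\gamma\lceil n_0/\gamma\rceil+1\le100\,n_0J. \tag{7}$$

Because of the strong block, stability implies $\omega_k\le2$. Every other block has $\|a\|^2\le1/2$, and hence $q_k\in[0,1]$. From now on we consider only these other $J+3$ types.

Let $S=a^\top\Sigma a+\gamma^3$ be the variance of one measurement of a given type. We have $S\ge\gamma v_j/4$ for $O_j$, $S\ge\gamma^3$ for $O_*$, and $S\ge a_1^2$ for the weak type. Therefore every type satisfies
$$\frac{nS}{a_1^2}\ge\frac{n_0}{4\gamma},\qquad nS\ge\frac{n_0\gamma}{384J}. \tag{8}$$

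**Controlling the sampling noise.** Fix a type, and let $y\in\mathbb R^n$ collect its measurements. With superscripts indexing the copies, put
$$Z_k=\frac{\sum_iy_iU_k^{(i)}}{\|y\|^2},\qquad \eta_k=\frac{\sum_iy_iE_k^{(i)}}{\|y\|^2}.$$
All copies share the scalar $z_k$. Hence (4) gives (6) on every sample path, however the weights were chosen.

Since $\|H_k\|\le\bar\alpha_k$ and $\rho_k^2\le\beta_k$, the vector $E_k$ has, given the past, mean zero and covariance at most $(\bar\alpha_{k-1}-\bar\alpha_k)I$. Also $\operatorname{Cov}(E_{T+1})\preceq\bar\alpha_TI$. These bounds sum to $I$. Given $Y$, the sequence $M_T,\dots,M_0$ is therefore a martingale with $\mathbb E[\|M_0\|^2\mid Y]\le2/\|y\|^2$.

Doob's and Chebyshev's inequalities yield
$$\Pr\Big(\max_k\|M_k\|>\tfrac1{20}\,\Big|\,Y\Big)\le\frac{800}{\|y\|^2},\qquad \Pr\Big(\|y\|^2<\frac{nS}2\Big)\le\frac8n.$$
Let $\mathcal E$ be the event that $\|y\|^2\ge nS/2$ and $\max_k\|M_k\|\le1/20$ for every type. By (8),
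$$\Pr(\mathcal E^c)\le(J+3)\Big(\frac8{n_0}+\frac{1600\cdot384J}{n_0\gamma}\Big)\le\frac12.$$

The posterior mean of the first coordinate of copy $i$ is $f^*y_i/a_1$, where $f^*=a_1^2v/S$. Project the first-coordinate errors of one type onto $y$. On $\mathcal E$, this gives
$$\|\hat X-\mu_Y\|^2\ge\frac{\|y\|^2}{a_1^2}(f-f^*)^2\ge\frac{n_0}{8\gamma}(f-f^*)^2. \tag{9}$$
By the choice of parameters, $f^*\le4\gamma\le1/8$ for the types $O_j$ and $O_*$, while $f^*\ge1/2$ for the weak type.

**Some type always fails.** We show that on $\mathcal E$ some type has $|f-f^*|\ge1/8$. For the realized weights, define
$$m_j=\sum_{k:\,t_{k-1}\ge v_j}z_kg_k(v_j),\qquad m_*=\sum_kz_kg_k(v_J).$$

*Case 1: $m_j\ge\gamma^{-2}$ for some $j$.* Let $\ell$ be the smallest index with $t_{\ell-1}\ge v_j$. For $t\ge v_j$ we have $\gamma(v_j+t)/(\gamma v_j+t)\le2\gamma$. Thus $g_\ell(\gamma v_j)\le4\gamma^2g_\ell(v_j)$, and type $O_j$ has $\pi_\ell\ge1/2$. It also has $\sum_{k\ge\ell}q_k\ge\gamma^2m_j\ge1$. Lemma 4(b) gives $f\ge1/4$.

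*Case 2: $m_*\ge\gamma^{-2}$.* Type $O_*$ has $\pi_1=1$ and $\sum_kq_k\ge1$, so again $f\ge1/4$.

*Case 3: all $m_j$ and $m_*$ are below $\gamma^{-2}$.* Classify the steps by the interval $[t_{k-1},t_k]$.

- Steps inside $[1,\infty)$ have total mass $m_0$.
- Steps inside $[v_j,2v_j]$, for $1\le j\le J$, have $g_k(v_j)\ge1/9$. Their total mass is at most $9m_j$.
- Steps inside $[0,v_J]$ have $g_k(v_J)\ge1/4$. Their total mass is at most $4m_*$.
- Every other step contains some $v_j$ in its interior. There are at most $J+1$ such steps, each of mass at most $2$.

Hence
$$m\le(9J+5)\gamma^{-2}+2(J+1)\le12J\gamma^{-2}.$$
The weak type then has $\sum_kq_k=\gamma^2m/(96J)\le1/8$, and Lemma 4(a) gives $f\le1/4$.

In each case, (9) gives $\|\hat X-\mu_Y\|^2\ge n_0/(512\gamma)$ on $\mathcal E$. By (2) and (7),
$$D-V\ge\frac{n_0}{1024\gamma}\ge\frac{V}{102400\,\gamma J}.$$
For large $\kappa_0$ this exceeds $4V$, and then (2) gives $P^2\ge(D-V)/4$. Since $J=O(\ln\kappa)$, the claimed bound follows.

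**Conversion to inpainting.** Replace $\Sigma$ by $\Sigma\oplus0$ and $A$ by $[\,A,\ (I-AA^\top)^{1/2}\,]$. The observation and $V$ are unchanged. For $k\ge1$, both $H_k$ and $G_k$ vanish on the added coordinates. So the stability condition and the recursion for the original coordinates are also unchanged.

The added coordinates only supply auxiliary randomness and a nonnegative error, so the bound on $D-V$, and hence on $P$, persists. The new operator has orthonormal rows. An orthogonal change of variables, under which (3) is equivariant, turns it into a coordinate selection. ∎

## Appendix B: Proof of Theorem 2

We use an energy inequality for the adjoint of (4), similar to those in the $H^\infty$ analysis of the LMS filter [17].

For $k\le\ell$ we have $z_k=\kappa\Delta_k$ and $z_k\|G_k\|\le\kappa\beta_k\bar\alpha_{k-1}\le1/2$. This proves stability. Moreover,
$$\Delta_kg_k(v)=\frac{v^2}{v+t_{k-1}}-\frac{v^2}{v+t_k},\qquad\text{so}\qquad\sum_{k=1}^T\Delta_kG_k\preceq\Sigma. \tag{10}$$

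We also need the bounds
$$\operatorname{Cov}(E_k)\preceq\Delta_kG_k\quad(k\le T),\qquad \operatorname{Cov}(E_{T+1})=(1+t_T)H_T^2\preceq\Sigma. \tag{11}$$
The first follows from $\tilde\beta_k/\bar\alpha_{k-1}=\Delta_kt_{k-1}/t_k$ and $t_{k-1}H_{k-1}\preceq t_kH_k$. The second follows from $t_T\ge1$, which gives $(v+t_T)^2\ge4vt_T\ge v(1+t_T)$.

**Adjoint recursion.** Fix $\theta$, and put
$$b_0=(A\Sigma A^\top+\kappa^{-1}I)^{-1}A\Sigma\theta,\qquad r=\theta-A^\top b_0.$$
Then $\theta^\top(X-\mu_Y)=r^\top X-b_0^\top N$, so
$$Q:=\theta^\top K\theta=r^\top\Sigma r+\|b_0\|^2/\kappa.$$
Define
$$w_k=r+A^\top b_k,\qquad b_k=b_{k-1}-z_kAG_kw_{k-1}.$$
Thus $w_0=\theta$ and $w_k=(I-z_kA^\top AG_k)w_{k-1}$. Write $w=w_\ell=w_T$.

By (4), the error $e_k=U_k-X$ satisfies
$$w_{k-1}^\top e_{k-1}=w_k^\top e_k+(b_{k-1}-b_k)^\top N+w_{k-1}^\top E_k.$$
Summing over $k$ gives a decomposition into independent centered terms:
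$$\theta^\top(\hat X-X)=-w^\top X+(b_0-b_\ell)^\top N+\sum_{k=1}^{T+1}w_{k-1}^\top E_k. \tag{12}$$

**Energy inequality.** Let $F_k=w_{k-1}^\top G_kw_{k-1}$. For $k\le\ell$,
$$\begin{aligned}\|b_k\|^2-\|b_{k-1}\|^2&=-2z_kF_k+2z_kr^\top G_kw_{k-1}+z_k^2\|AG_kw_{k-1}\|^2\\&\le-\tfrac12z_kF_k+z_kr^\top G_kr.\end{aligned}$$
Here we used $2r^\top G_kw_{k-1}\le r^\top G_kr+F_k$ and $z_k\|AG_kw_{k-1}\|^2\le F_k/2$. Summing and applying (10),
$$\frac{\|b_\ell\|^2}{\kappa}+\frac12\sum_{k\le\ell}\Delta_kF_k\le Q. \tag{13}$$

We now bound the variances in (12). The term in $N$ contributes at most $4Q$. By (11) and (13), the terms with $k\le\ell$ contribute at most $2Q$. By (10) and (11), the terms with $k>\ell$ contribute at most $2w^\top\Sigma w$. Hence
$$\mathbb E\big(\theta^\top(\hat X-X)\big)^2\le6Q+3\,w^\top\Sigma w. \tag{14}$$

**The signal term.** Let $\hat H_k=H_k/\bar\alpha_k$. Then $\hat H_0=I$, and for $k\ge1$ the eigenvalues of $\hat H_k$ are $v(1+t_k)/(v+t_k)$. Since $v\le1$, these commuting matrices are nonincreasing in $k$. Also,
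$$G_k^{1/2}w_k=\big(I-z_kG_k^{1/2}A^\top AG_k^{1/2}\big)G_k^{1/2}w_{k-1},$$
and the matrix in parentheses has norm at most one.

With $\hat F_k=F_k/(\bar\alpha_{k-1}\bar\alpha_k)$, these two facts give
$$\hat F_k\ge w_k^\top\hat H_{k-1}\hat H_kw_k\ge\|\hat H_kw_k\|^2,$$
and $\|\hat H_kw_k\|^2\ge\hat F_{k+1}$ for $k<T$. Since $\Delta_kF_k=(\bar\alpha_{k-1}-\bar\alpha_k)\hat F_k$, inequality (13) implies
$$u\,\|\hat H_\ell w\|^2\le2Q. \tag{15}$$

Split the spectrum of $\Sigma$ at $\delta=\sqrt{u/\kappa}$. By $w=r+A^\top b_\ell$ and (13), the eigenvalues $v\le\delta$ contribute at most
$$2r^\top\Sigma r+2\delta\|b_\ell\|^2\le(2+2\delta\kappa)Q$$
to $w^\top\Sigma w$.

For $v\in(\delta,1]$, the corresponding eigenvalue of $\hat H_\ell$ is $v/(\bar\alpha_\ell v+u)$, and
$$(\bar\alpha_\ell v+u)^2/v\le2+2u^2/\delta.$$
By (15), these eigenvalues contribute at most $(4/u+4u/\delta)Q$. Altogether,
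$$w^\top\Sigma w\le\big(2+4/u+6\sqrt{\kappa u}\big)Q.$$
Substituting into (14) proves (5).

**Commuting case.** Let $\ell=T$, and take a common eigenvector of $\Sigma$ and $A^\top A$ with eigenvalues $v>0$ and $a^2$. The map $\theta\mapsto w$ multiplies it by
$$\prod_k\big(1-\kappa a^2\Delta_kg_k(v)\big)\in\big[0,\,e^{-\kappa a^2v/2}\big],$$
because $\sum_k\Delta_kg_k(v)=vt_T/(v+t_T)\ge v/2$. The corresponding eigenvalue of $K$ is $v/(1+\kappa a^2v)\ge ve^{-\kappa a^2v}$. Hence $w^\top\Sigma w\le Q$, and (14) gives the factor $9$. ∎

## Appendix C: Proof of Theorem 3

For a fixed schedule and diagonal $\Sigma$, the error is linear in the coordinates of $X$, the measurement noise and the sampling noise, all of which are independent. Its variance is at least the contribution of any one of them. The contribution of $X_i$ is found by running (4) without noise, with $X$ equal to the $i$-th basis vector. We use three test problems.

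**Test 1: too little mass.** Take $\Sigma=1$ and $A=a\in(0,1]$ with $a^2m\le1/4$. The coefficient of $X$ in $X-\hat X$ is $\prod_k(1-a^2\omega_k)\ge3/4$. Since $V\le1/(\kappa a^2)$,
$$D/V\ge9\kappa a^2/16. \tag{16}$$

**Test 2: early mass.** Let $m\ge1$ and $0<\tau\le1$. Call step $k$ *early* if $t_{k-1}\ge\tau$, and suppose the early steps carry mass at least $\varphi m$. Take
$$\Sigma=\operatorname{diag}(1,v),\qquad A=\begin{pmatrix}a&1/2\\0&1/2\end{pmatrix},\qquad v=\frac{\tau}{2\sqrt m},\qquad a^2=\frac1{4m}.$$
Then $\|A\|^2\le3/4$. The estimator $((Y_1-Y_2)/a,\ 2Y_2)$ has MSE $(8m+4)/\kappa$, so $V\le\min\{2,12m/\kappa\}$.

For the input $X=(0,1)^\top$, write $p_k=a(U_k)_1$ and $r_k=1-(U_k)_2$. Then $(p_T,r_T)=(0,1)$, and (4) becomes
$$p_{k-1}=(1-a^2\omega_k)p_k+\tfrac12a^2\omega_kr_k,\qquad r_{k-1}=(1-\nu_k)r_k+\nu_kp_k,$$
where $\nu_k=z_kg_k(v)/2\in[0,1]$. Both sequences stay nonnegative.

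For $t\ge\tau$ we have $v(1+t)/(v+t)\le2v/\tau$. Thus early steps satisfy $g_k(v)\le g_k(1)/m$, and their $\nu_k$ sum to at most $1/2$. It follows that $r_k\ge1/2$ at every early step. Since $\sum_ka^2\omega_k=1/4$,
$$p_0\ge\frac34\sum_{k\text{ early}}\frac{a^2\omega_k}{4}\ge\frac{3\varphi}{64}.$$
Finally $D\ge vp_0^2/a^2$, so
$$D\ge\frac{\varphi^2\tau\sqrt m}{228},\qquad V\le\min\Big\{2,\frac{12m}\kappa\Big\}. \tag{17}$$

**Test 3: late mass.** Let $m\ge1$ and $\gamma=\kappa^{-1/3}$. Call step $k$ *late* if $t_k\le\gamma$, and suppose the late steps carry mass at least $m/3$. Take $\Sigma=\operatorname{diag}(1,\gamma)$ and $A=(a,a)$ with $a^2=1/(4m)$.

For the input $X=(1,0)^\top$, the residual starts at $a$. It stays at least $a/2$, because $\sum_kz_kAG_kA^\top\le2a^2m=1/2$. Late steps have $g_k(\gamma)\ge1/4$, so
$$(U_0)_2\ge\frac{a^2}2\sum_kz_kg_k(\gamma)\ge\frac{a^2}{2}\cdot\frac m{12}=\frac1{96}.$$
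Hence
$$\mathbb E(\hat X_2-X_2)^2\ge96^{-2},\qquad K_{22}\le\gamma. \tag{18}$$

**Proof of part 2.** If $m<1$, use (16) with $a=1/2$. Otherwise use (17) with $\tau=1$, noting that $\bar\alpha_{k-1}\le1/2$ means $t_{k-1}\ge1$. The geometric mean of the two bounds on $V$ gives $V\le5\sqrt{m/\kappa}$. Thus $D/V\ge\varphi^2\sqrt\kappa/1140$.

**Proof of part 1.** A lower bound on $D/V$ implies the same bound in some coordinate direction. Use $\gamma$, $J$, $v_j$ and $m_j$ as in Appendix A, and put $R=\gamma^2m$.

If $R\le256$, then (16) with $a^2=\gamma^2/1024$ gives $D/V\ge c/\gamma$.

If some $m_j\ge\gamma^{-2}$, take a single block of type $O_j$. The vector $Z_k=\mathbb E[U_k\mid Y]/Y$ obeys (6) with $\eta_k=0$. As in Case 1 of Appendix A, $f-f^*\ge1/8$. Therefore
$$D\ge\frac{S}{64\gamma^2}\ge\frac{v_j}{256\gamma},\qquad V\le2v_j.$$

It remains to consider $R>256$ with all $m_j<\gamma^{-2}$. Put $\tau=\min\{1,\gamma\sqrt R\}$. A step that is neither early nor late meets the interval $(\gamma,\tau)$. It either lies in one of at most $\frac12\log_2R+2$ bands $[v_j,2v_j]$ with $1\le j\le J$, or contains some $v_j$ in its interior. By the classification in Appendix A, such steps have total mass at most
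$$9\big(\tfrac12\log_2R+2\big)\gamma^{-2}+2(J+1)\le(4.5\log_2R+19)\gamma^{-2}\le m/3.$$
So either the late steps or the early steps carry mass at least $m/3$.

If the late steps do, (18) proves the claim. If the early steps do, apply (17) with $\varphi=1/3$:

- If $\tau=\gamma\sqrt R=\gamma^2\sqrt m$, the bound $V\le12m/\kappa$ gives $D/V\ge c\gamma^2\kappa=c/\gamma$.
- If $\tau=1$, then $\sqrt m\ge\gamma^{-2}$, and the bound $V\le2$ gives $D/V\ge c/\gamma^2$. ∎

## References

[1] Y. Blau and T. Michaeli, "The perception-distortion tradeoff," in *Proc. CVPR*, 2018.

[2] D. Freirich, T. Michaeli, and R. Meir, "A theory of the distortion-perception tradeoff in Wasserstein space," in *Proc. NeurIPS*, 2021.

[3] Y. Wang, S. Bi, Y.-J. A. Zhang, and X. Yuan, "Traversing distortion-perception tradeoff using a single score-based generative model," in *Proc. CVPR*, 2025, arXiv:2503.20297.

[4] H. Chung, J. Kim, M. T. McCann, M. L. Klasky, and J. C. Ye, "Diffusion posterior sampling for general noisy inverse problems," in *Proc. ICLR*, 2023.

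[5] E. Pierret and B. Galerne, "Exact evaluation of the accuracy of diffusion models for inverse problems with Gaussian data distributions," arXiv:2507.07008, 2025.

[6] R. Benita, M. Elad, and J. Keshet, "Analyzing and guiding zero-shot posterior sampling in diffusion models," arXiv:2602.07715, 2026.

[7] W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, and M. G. Delgadino, "Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability," arXiv:2605.06538, 2026.

[8] S. Rissanen, M. Heinonen, and A. Solin, "Free Hunch: Denoiser covariance estimation for diffusion models without extra costs," arXiv:2410.11149, 2024.

[9] R. Patel, D. Cao, J. Pang, and Y. Liu, "Measuring effective data resolution in guided diffusion posteriors," arXiv:2610.04422, 2026.

[10] L. Moroy, J.-F. Giovannelli, Y. Altmann, S. McLaughlin, F. Champagnat, and G. Bourmaud, "Getting your guidance weights right in diffusion and flow-matching posterior sampling," arXiv:2610.03503, 2026.

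[11] J. Bang, D. J. Mun, H. Seo, S. Hong, and S. Y. Chun, "Triadic dynamics aware diffusion posterior sampling for inverse problems: Optimizing guidance and stochasticity schedules," arXiv:2605.26470, 2026.

[12] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, "Diffusion posterior sampling is computationally intractable," in *Proc. ICML*, 2024.

[13] J. Ho, A. Jain, and P. Abbeel, "Denoising diffusion probabilistic models," in *Proc. NeurIPS*, 2020.

[14] J. Song, A. Vahdat, M. Mardani, and J. Kautz, "Pseudoinverse-guided diffusion models for inverse problems," in *Proc. ICLR*, 2023.

[15] T. Kynkäänniemi, M. Aittala, T. Karras, S. Laine, T. Aila, and J. Lehtinen, "Applying guidance in a limited interval improves sample and distribution quality in diffusion models," in *Proc. NeurIPS*, 2024.

[16] B. Boys, M. Girolami, J. Pidstrigach, S. Reich, A. Mosca, and O. D. Akyildiz, "Tweedie moment projected diffusions for inverse problems," *Trans. Mach. Learn. Res.*, 2024.

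[17] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, no. 2, 1996.
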